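# Basic Weight Constraint Programs beyond Strong Satisfiability: Expressiveness and Number of Stable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and You showed that weight constraints which are not strongly satisfiable can produce circularly justified stable models. We ask how much a given number of such constraints can do. We consider basic programs (every head is an atom) over $n$ atoms, none of them hidden, with at most $k$ distinct constraints that are not strongly satisfiable. First, we characterize the families of stable models of these programs by a separation condition on $k$ halfspaces. Second, we show that such a program has at most $(k+1)\binom{n}{\lfloor n/2\rfloor}$ stable models, although $2^k$ of them may form a chain. This bound holds for arbitrary real weights and is asymptotically attained when $k=o(\sqrt n)$. If the $k$ constraints are convex, the maximum is exactly the sum of the $k+1$ largest binomial coefficients. Without convexity this formula fails: in particular, $\lceil 8n/9\rceil$ constraints suffice to make every set of atoms a stable model. Finally, we show that this last task needs a linear number of such constraints if and only if slicing all edges of the hypercube needs a linear number of hyperplanes. A known slicing bound implies that $n^{1-o(1)}$ are necessary.

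**Keywords:** Stable model, Weight Constraint, Strong Satisfiability, Sperner Theory, Hypercube Slicing.

## 1 Introduction

Weight constraints (Simons et al. 2002) are a standard construct of answer set programming. Under the stable model semantics, their two bounds play different roles. A lower bound must be reached by a derivation, whereas an upper bound is only checked against the candidate model. An upper bound can therefore act as a double negation (Ferraris and Lifschitz 2005). For example, the rule
$$a\leftarrow[\mathtt{not}\ a=1]\,0 \tag{1}$$
has the stable models $\emptyset$ and $\{a\}$, and in the second the atom $a$ supports itself.

Liu and You (2011) traced this behavior to the failure of a property they called *strong satisfiability*. They used the property to compare stable models with the answer sets based on conditional satisfaction (Son et al. 2007). For brevity, we call a weight constraint *critical* if it is not strongly satisfiable.

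For basic programs over $n$ atoms, two extreme cases are understood. Without critical constraints, no stable model contains another, so by Sperner's theorem there are at most $\binom n{\lfloor n/2\rfloor}$ of them. With one rule of the form (1) for each atom, all $2^n$ sets are stable models. We call the latter situation *free choice*. The extremal number of stable models has been studied in terms of the number of rules (Cholewiński and Truszczyński 1999), but we know of no work on the following question.

> Which families of stable models, and how many stable models, can a basic program have if it uses only $k$ distinct critical constraints?

Each of the $k$ constraints may be used in any number of rules, and the size of the program is not limited. We consider only basic programs and do not allow hidden auxiliary atoms. Both restrictions are needed, since either choice rules or hidden atoms give free choice without any critical constraint.

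In this paper, we first answer the question of representation. A family is the set of stable models of such a program exactly when there are $k$ halfspaces such that, for any two members $X\subset Y$, one of the halfspaces contains $Y$ but not $X$.

We then count stable models. The characterization allows chains of $2^k$ stable models, which suggests that each critical constraint might double their number. We show that its contribution is only additive: there are at most $(k+1)\binom n{\lfloor n/2\rfloor}$ stable models. The $k+1$ middle layers of the subset lattice can always be realized. They are asymptotically optimal when $k/\sqrt n$ tends to $0$ or to $\infty$, and for large $n$ they are optimal within a factor of $1.27$ for every $k$.

When the critical constraints are convex, the middle layers are exactly optimal, and free choice needs exactly $n$ constraints. Both statements fail without convexity. Eight critical constraints give free choice over nine atoms, and 896 critical constraints do better than the middle layers for every large odd $n$.

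Finally, we relate free choice to the old problem of slicing all edges of the hypercube by hyperplanes. Our separation condition is more demanding, since it is oriented and concerns all comparable pairs. Nevertheless, we give reductions in both directions, which show that a linear lower bound for either problem implies one for the other.

Section 2 fixes the definitions, and Section 3 proves the characterization. Section 4 gives the bounds on the number of stable models, and Section 5 the constructions that exceed the middle layers. Section 6 deals with slicing and with the cost of other families. Section 7 states what remains open.

## 2 Preliminaries

We fix a set $At$ of $n\ge1$ atoms. A *family* is a set of subsets of $At$, and $\subset$ denotes proper inclusion.

### 2.1 Stable Models of Basic Programs

A *weight constraint* $W$ has the form
$$l\,[a_1=w_{a_1},\dots,a_s=w_{a_s},\ \mathtt{not}\ b_1=w_{b_1},\dots,\mathtt{not}\ b_t=w_{b_t}]\,u .$$
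The weights are nonnegative reals; as usual, negative weights are assumed to have been eliminated. An omitted lower bound is $-\infty$ and an omitted upper bound is $\infty$. For $M\subseteq At$, let
$$w(W,M)=\sum_{a_i\in M}w_{a_i}+\sum_{b_i\notin M}w_{b_i}.$$
We write $M\models W$ if $l\le w(W,M)\le u$. The constraint is *convex* if $X\models W$, $Z\models W$ and $X\subseteq Y\subseteq Z$ imply $Y\models W$. A literal $L$ abbreviates $1\,[L=1]\,1$.

A *basic program* $P$ is a finite set of rules $p\leftarrow W_1,\dots,W_m$ over $At$, where $p$ is an atom. A *model* of $P$ is a set that contains the head of every rule whose body it satisfies.

The reduct $W^M$ is the constraint $l'\,[a_1=w_{a_1},\dots,a_s=w_{a_s}]$, where $l'=l-\sum_{b_i\notin M}w_{b_i}$. The reduct $P^M$ contains $p\leftarrow W_1^M,\dots,W_m^M$ for each rule of $P$ such that $p\in M$ and $M$ meets the upper bound of every $W_i$.

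**Definition 1** (Simons et al. 2002). A set $M\subseteq At$ is a *stable model* of $P$ if it is a model of $P$ and is the least set closed under the rules of $P^M$. The family of stable models is denoted by $SM(P)$.

### 2.2 Strong Satisfiability and Circular Justification

**Definition 2** (Liu and You 2011). A constraint $W$ is *strongly satisfiable* if $w(W,M\setminus V)\le u$ whenever $M\models W$ and $V\subseteq M$ consists of atoms that occur negated in $W$.

A constraint whose weights sum to at most $u$ is strongly satisfiable. In particular, so is every literal. We write $\kappa(P)$ for the number of distinct critical constraints in the rule bodies of $P$.

Liu and You call a stable model $Y$ *circular* if there is a nonempty $U\subseteq Y$ such that $Y\setminus U$ satisfies the body of no rule with head in $U$. If $X\subset Y$ is a model of the program, then $U=Y\setminus X$ is such a set. Hence every stable model that properly contains another is circular.

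### 2.3 Chains and Halfspaces

An *edge* is a pair $X\subset Y$ with $|Y\setminus X|=1$. A chain is *saturated* if its consecutive members form edges. A *layer* consists of all sets of one size. A *halfspace* is a family of the form
$$\Big\{X\subseteq At \;\Big|\; \sum_{a\in X}c_a\ge\theta\Big\},$$
where $c_a$ and $\theta$ are real numbers of any sign.

Let $N=\binom n{\lfloor n/2\rfloor}$. Let $\Sigma(n,j)$ be the sum of the $j$ largest among $\binom n0,\dots,\binom nn$, with $\Sigma(n,j)=2^n$ for $j>n$. We use four classical facts.

- **(F1)** A family with no chain of $j+1$ sets has at most $\Sigma(n,j)$ members (Erdős 1945).
- **(F2)** The subsets of $At$ can be partitioned into $N$ saturated chains (de Bruijn et al. 1951).
- **(F3)** At most $\lceil n/2\rceil N$ edges have exactly one end in a given halfspace (O'Neil 1971).
- **(F4)** For $n\ge2$, there are at most $2^{n^2}$ halfspaces (see Muroga 1971).

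## 3 Relating Stable Models with Halfspaces

### 3.1 When One Stable Model Contains Another

We first show that every inclusion between stable models is witnessed by a critical constraint.

**Lemma 1.** Let $P$ be a basic program, $Y$ a stable model of $P$, and $X\subset Y$ a model of $P$. Then some rule body of $P$ contains a critical constraint $W$, with upper bound $u$, such that $Y\models W$ and $w(W,X)>u$.

*Proof.* Since $Y$ is the least set closed under $P^Y$, the set $X$ is not closed. So $P$ has a rule $p\leftarrow W_1,\dots,W_m$ such that $p\notin X$, the set $Y$ meets all the upper bounds, and $X\models W_j^Y$ for all $j$.

For each constraint $W$ in this body, $X\models W^Y$ means that
$$l\le\sum_{a_i\in X}w_{a_i}+\sum_{b_i\notin Y}w_{b_i}.$$
As $X\subseteq Y$ and the weights are nonnegative, the right side is at most $w(W,X)$ and at most $w(W,Y)$. Thus $Y$ satisfies the body, and $X$ meets all its lower bounds. But $X$ is a model and $p\notin X$, so $w(W,X)>u$ for some $W$ in the body.

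Let $V$ be the set of atoms of $Y\setminus X$ that occur negated in this $W$. The set $Y\setminus V$ is obtained from $X$ by adding atoms that do not occur negated in $W$. Hence $w(W,Y\setminus V)\ge w(W,X)>u$. Since $Y\models W$, the constraint $W$ is critical. ∎

### 3.2 Representing Families by Programs

**Definition 3.** Halfspaces $H_1,\dots,H_k$ *separate* a pair $X\subset Y$ if $Y\in H_i$ and $X\notin H_i$ for some $i$. They *separate a family* $\mathcal F$ if they separate every pair $X\subset Y$ of members of $\mathcal F$.

We call $\varphi(X)=\{i\mid X\in H_i\}$ the *pattern* of $X$. A pair $X\subset Y$ is separated iff $\varphi(Y)\not\subseteq\varphi(X)$.

**Theorem 1.** Let $\mathcal F$ be a family and $k\ge0$. There is a basic program $P$ over $At$ with $SM(P)=\mathcal F$ and $\kappa(P)\le k$ iff $\mathcal F$ is separated by at most $k$ halfspaces.

*Proof.* ($\Rightarrow$) A critical constraint $W$ has a finite upper bound $u$, and $\{X\mid w(W,X)\le u\}$ is a halfspace. By Lemma 1, these halfspaces separate $SM(P)$.

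($\Leftarrow$) Suppose $H_1,\dots,H_k$ separate $\mathcal F$. If $H_i$ has coefficients $c_a$ and threshold $\theta$, let $U_i$ be the constraint that lists $\mathtt{not}\ a=c_a$ for each $c_a>0$ and $a=-c_a$ for each $c_a<0$, has no lower bound, and has upper bound $\sum_{c_a>0}c_a-\theta$. Then $X\models U_i$ iff $X\in H_i$.

For each $Y\in\mathcal F$ and each $p\in Y$, let $P$ contain the rule
$$p\leftarrow\{\mathtt{not}\ b\mid b\notin Y\},\ \{U_i\mid i\in\varphi(Y)\}. \tag{2}$$
For each $Z\notin\mathcal F$ other than $At$, choose an atom $p_Z\notin Z$ and add the rule
$$p_Z\leftarrow\{a\mid a\in Z\},\ \{\mathtt{not}\ b\mid b\notin Z\}. \tag{3}$$
Only the $U_i$ can be critical, so $\kappa(P)\le k$.

Let $X\in\mathcal F$. If $X$ satisfies the body of (2), then $X\subseteq Y$ and $\varphi(Y)\subseteq\varphi(X)$. Separation forces $X=Y$, so $p\in X$. The body of (3) is satisfied only by $Z$. Hence $X$ is a model. In $P^X$, the rules (2) with $Y=X$ have bodies satisfied by every set, and all heads of $P^X$ lie in $X$. So $X$ is stable.

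Let $Z\notin\mathcal F$. If $Z\ne At$, then $Z$ violates (3). If $Z=At$, then every rule of $P$ has a negative literal in its body, and the reduct of that literal with respect to $At$ is unsatisfiable. The least closed set is then $\emptyset\ne At$. In neither case is $Z$ stable. ∎

For $k=0$, this construction is the familiar representation of an antichain by a normal program (see Marek et al. 1997; Eiter et al. 2013).

Let $\kappa(\mathcal F)$ be the least number of halfspaces that separate $\mathcal F$. By Theorem 1, it is also the least number of critical constraints with which $\mathcal F$ can be represented. We write $\kappa_n=\kappa(2^{At})$ for the cost of free choice.

**Proposition 1.** For every family $\mathcal F$ over $n$ atoms, $\kappa(\mathcal F)\le\kappa_n\le n$. Moreover, $\kappa_{m+n}\le\kappa_m+\kappa_n$.

*Proof.* Halfspaces that separate $2^{At}$ separate every family, and the $n$ halfspaces $\{X\mid a\in X\}$ separate $2^{At}$. For the last claim, split the atoms into two parts and take optimal halfspaces for each part. If $X\subset Y$, the inclusion is proper on one of the parts, and the halfspaces for that part separate the pair. ∎

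The members of a separated chain have different patterns. Thus $k$ critical constraints allow chains of at most $2^k$ stable models. This length can be reached.

**Example 1.** Let $n=2^k-1$, and let $X_t=\{a_1,\dots,a_t\}$ for $0\le t\le n$. Write $d_i(t)$ for the $i$th binary digit of $t$. Give $a_t$ the coefficient $d_i(t)-d_i(t-1)$ in $H_i$, and use the threshold $1$. Then $X_t\in H_i$ iff $d_i(t)=1$. If $s<t$, some digit is $1$ in $t$ and $0$ in $s$, so the chain is separated.

For instance, the four stable models $\emptyset\subset\{a\}\subset\{a,b\}\subset\{a,b,c\}$ need only the two critical constraints
$$[\mathtt{not}\ a=1,\ b=1,\ \mathtt{not}\ c=1]\,1\qquad\text{and}\qquad[\mathtt{not}\ b=1]\,0 .$$

## 4 Counting Stable Models

Let $f(n,k)$ be the largest number of stable models of a basic program $P$ over $n$ atoms with $\kappa(P)\le k$. By Proposition 1, we may assume $0\le k\le n$.

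### 4.1 When the Critical Constraints Are Convex

**Theorem 2.** Among basic programs over $n$ atoms with at most $k$ critical constraints, all of them convex, the largest number of stable models is $\Sigma(n,k+1)$. In particular, free choice needs exactly $n$ critical constraints if they are required to be convex.

*Proof.* Let $X_0\subset\dots\subset X_t$ be stable models. For each $i\ge1$, Lemma 1 gives a critical constraint $W_i$ with $X_{i-1}\not\models W_i$ and $X_i\models W_i$. If $W_i=W_j$ with $i<j$, then the sets $X_i\subseteq X_{j-1}\subset X_j$ contradict convexity. So $t\le k$, and (F1) gives the upper bound.

Conversely, take $k+1$ consecutive layers of largest total size, consisting of the sets of sizes $L,\dots,L+k$. Their union is separated by the halfspaces $|X|\ge L+i$ for $1\le i\le k$. The constraints obtained from these halfspaces in Theorem 1 are convex. The last claim holds because $\Sigma(n,k+1)<2^n$ for $k<n$. ∎

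In the program just constructed, every stable model outside the lowest layer is circular.

### 4.2 When the Critical Constraints Are Arbitrary

In view of Example 1, chain length alone gives only the bound $\Sigma(n,2^k)$. That bound would be attained if arbitrary families were allowed in place of halfspaces, since one could number $2^k$ layers in binary. For halfspaces, long chains can occur only rarely.

**Theorem 3.** Every basic program $P$ over $n$ atoms with $\kappa(P)\le k$ has at most $(k+1)\binom n{\lfloor n/2\rfloor}$ stable models.

*Proof.* By Theorem 1, $SM(P)$ is separated by halfspaces $H_1,\dots,H_k$. Take the partition into $N$ saturated chains given by (F2), and apply a uniformly random permutation of the atoms to it. Call an edge a *link* if its ends are consecutive members of one of the resulting chains.

Consider an edge $X\subset Y$ with $|X|=j$. At most one of the $n-j$ edges going up from $X$ is a link, and by symmetry they are equally likely to be links. The same holds for the $j+1$ edges going down from $Y$. The edge is therefore a link with probability at most
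$$\frac1{\max(n-j,\,j+1)}\le\frac1{\lceil n/2\rceil}.$$
By (F3), the expected number of links with exactly one end in a given $H_i$ is at most $N$. Hence we can fix a permutation for which at most $kN$ links are separated.

Suppose one of the chains contains the stable models $X_1\subset\dots\subset X_s$. For each $j<s$, some halfspace contains $X_{j+1}$ but not $X_j$. The chain is saturated, so it has a separated link between these two sets. These $s-1$ links are distinct. Thus the number of stable models on a chain is at most one more than the number of its separated links. Summing over the $N$ chains gives $|SM(P)|\le N+kN$. ∎

**Corollary 1.** For $0\le k\le n$,
$$\Big(1-\frac{(k+1)^2}{n}\Big)(k+1)N\ \le\ \Sigma(n,k+1)\ \le\ f(n,k)\ \le\ \min\{(k+1)N,\ 2^n\}.$$
As $n\to\infty$, the ratio $f(n,k)/\Sigma(n,k+1)$ tends to $1$ if $k/\sqrt n$ tends to $0$ or to $\infty$. For all sufficiently large $n$, the ratio is at most $1.27$ for every $k$.

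*Proof.* The last two inequalities follow from Theorems 2 and 3. Each of the $k+1$ largest binomial coefficients has the form $\binom n{\lfloor n/2\rfloor-j}$ with $0\le j\le\lceil k/2\rceil$. Its ratio to $N$ is
$$\prod_{i=1}^j\frac{\lfloor n/2\rfloor-i+1}{\lceil n/2\rceil+i}\ \ge\ 1-\sum_{i=1}^j\frac{4i}n\ \ge\ 1-\frac{(k+1)^2}n .$$
This proves the first inequality and settles the case $k/\sqrt n\to0$.

Now let $k/\sqrt n\to c\in(0,\infty]$. By the central limit theorem, $\Sigma(n,k+1)/2^n\to2\Phi(c)-1$, where $\Phi$ is the standard normal distribution function. The upper bound divided by $2^n$ tends to $\min\{c\sqrt{2/\pi},1\}$. The quotient of the second limit by the first is $1$ for $c=\infty$. It is largest at $c=\sqrt{\pi/2}$, where it is less than $1.267$. The uniform statement follows by passing to subsequences. ∎

## 5 When the Middle Layers Are Not Optimal

We have $f(n,k)=\Sigma(n,k+1)$ for $k\le1$, because then $2^k=k+1$. Theorem 2 and Corollary 1 might suggest that equality always holds. We give two counterexamples.

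Both use the same device. The halfspaces that lie between consecutive layers are given large coefficients on a few atoms, chosen so that changing these atoms permutes the halfspaces. The layers remain separated, and the permutation separates further pairs.

### 5.1 Shuffles

**Definition 4.** A *shuffle* of length $k$ on $r$ variables is a list of affine functions $\pi_1,\dots,\pi_k$ on $\{0,1\}^r$ such that

1. for every $y$, the values $\pi_1(y),\dots,\pi_k(y)$ are a permutation of $0,\dots,k-1$; and
2. for every $t$ with $1\le t\le k-1$, the set $I_t(y)=\{i\mid\pi_i(y)<t\}$ determines $y$.

Since $|I_t(y)|=t$, a shuffle has the following property:
$$1\le t\le t'\le k-1\ \text{ and }\ (t,y)\ne(t',y')\quad\Longrightarrow\quad I_{t'}(y')\not\subseteq I_t(y). \tag{4}$$

**Lemma 2.**
(i) There is a shuffle of length $8$ on $3$ variables in which all variables have coefficients in $\{\pm1,\pm2,\pm4\}$.
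(ii) For every $r\ge1$, there is a shuffle of length $r2^r$ on $r$ variables.

*Proof.* (i) Take
$$\begin{aligned}
\pi_1&=4y_1+y_2+2y_3, & \pi_5&=2+y_1+4y_2-2y_3,\\
\pi_2&=3+4y_1-y_2-2y_3, & \pi_6&=4+y_1-4y_2+2y_3,\\
\pi_3&=6-4y_1+y_2-2y_3, & \pi_7&=1-y_1+2y_2+4y_3,\\
\pi_4&=5-4y_1-y_2+2y_3, & \pi_8&=7-y_1-2y_2-4y_3.
\end{aligned}$$
The table lists their values and the sets $I_1,\dots,I_4$, written as strings of indices.

| $y_1y_2y_3$ | $\pi_1,\dots,\pi_8$ | $I_1$ | $I_2$ | $I_3$ | $I_4$ |
|---|---|---|---|---|---|
| 000 | 0 3 6 5 2 4 1 7 | 1 | 17 | 157 | 1257 |
| 001 | 2 1 4 7 0 6 5 3 | 5 | 25 | 125 | 1258 |
| 010 | 1 2 7 4 6 0 3 5 | 6 | 16 | 126 | 1267 |
| 011 | 3 0 5 6 4 2 7 1 | 2 | 28 | 268 | 1268 |
| 100 | 4 7 2 1 3 5 0 6 | 7 | 47 | 347 | 3457 |
| 101 | 6 5 0 3 1 7 4 2 | 3 | 35 | 358 | 3458 |
| 110 | 5 6 3 0 7 1 2 4 | 4 | 46 | 467 | 3467 |
| 111 | 7 4 1 2 5 3 6 0 | 8 | 38 | 348 | 3468 |

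Each row of values is a permutation, and each of the last four columns has distinct entries. Let $\bar y$ be the complement of $y$. Then $\pi_i(\bar y)=7-\pi_i(y)$, so $I_{8-t}(y)$ is the complement of $I_t(\bar y)$. This covers $t=5,6,7$.

(ii) Number the variables $0,\dots,r-1$, and put $k=r2^r$. For $0\le s<r$ and $v\in\{0,1\}^r$, define
$$\pi_{s,v}(y)=s+r\sum_{j=0}^{r-1}2^{(j-s-1)\bmod r}\,|y_j-v_j| .$$
This function is affine, because $|y_j-v_j|$ is $y_j$ or $1-y_j$. Call $s$ the *class* of the index $(s,v)$. For fixed $s$ and $y$, the sum takes each value $0,\dots,2^r-1$ once as $v$ varies. This gives condition 1.

For condition 2, we distinguish three cases.

- If $t\le r$, the only index of class $0$ in $I_t(y)$ is $(0,y)$.
- If $t\ge k-r$, the only index of class $r-1$ outside $I_t(y)$ is $(r-1,\bar y)$.
- Otherwise, $I_t(y)$ contains a nonempty proper part of every class. Suppose $I_t(y)=I_t(y')$ and $y_s\ne y'_s$. In class $s$, the variable $y_s$ controls the leading binary digit of the sum. So the $2^{r-1}$ indices of this class with the smallest values at $y$ are exactly those with the largest values at $y'$. A common initial segment of the two orders is then empty or the whole class, a contradiction. ∎

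### 5.2 Free Choice with Fewer Constraints than Atoms

**Theorem 4.** For every $n$, we have $\kappa_n\le\lceil8n/9\rceil$. The bound is achieved by a basic program of size $O(n)$ whose weights lie in $\{1,2,4\}$. Consequently, $f(n,k)=2^n>\Sigma(n,k+1)$ whenever $\lceil8n/9\rceil\le k<n$.

*Proof.* Split nine atoms into a set $A$ of six atoms and three others. Let $y(X)\in\{0,1\}^3$ record which of the three belong to $X$. With the shuffle of Lemma 2(i), define
$$H_i=\{X\mid\ |X\cap A|\ge\pi_i(y(X))\},\qquad 1\le i\le8 .$$
These are halfspaces. The pattern of $X$ is $I_t(y(X))$, where $t=|X\cap A|+1$ lies between $1$ and $7$.

If $X\subset Y$, then either $|X\cap A|<|Y\cap A|$, or these sizes agree and $y(X)\ne y(Y)$. By (4), the pair is separated. Theorem 1 now gives a program for free choice over nine atoms, with at most eight critical constraints and with the stated weights.

For general $n$, use a copy of this program on each of $\lfloor n/9\rfloor$ disjoint blocks of nine atoms, and a rule of the form (1) for each remaining atom. These programs share no atoms, so every union of their stable models is stable. The number of critical constraints is at most $n-\lfloor n/9\rfloor=\lceil8n/9\rceil$. ∎

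### 5.3 A Fixed Number of Constraints

Equality also fails for a constant $k$, where the middle layers are asymptotically optimal.

**Theorem 5.** Let $k=896$. Then $f(n,k)>\Sigma(n,k+1)$ for all sufficiently large odd $n$.

*Proof.* Since $896=7\cdot2^7$, Lemma 2(ii) gives a shuffle of length $k$ on seven variables. Fix seven atoms, and let $y(X)$ record which of them belong to $X$. Let $\beta(X)=1$ if at least four of them do, and $\beta(X)=0$ otherwise. Put $L=(n-k-1)/2$.

Let $\mathcal F$ consist of all $X$ with $L\le|X|\le L+k+1$, except

- the sets of size $L+1$ with $\beta=1$, and
- the sets of size $L+k$ with $\beta=0$.

*Separation.* Let $h(X)=|X|-L-\beta(X)$ and $H_i=\{X\mid\pi_i(y(X))<h(X)\}$. Write $|y|$ for the number of ones in $y$. An integer is at least $\beta(X)$ iff it is at least $(|y(X)|-3.5)/7$. Hence $H_i$ is the halfspace
$$|X|-L-1-\pi_i(y(X))\ \ge\ (|y(X)|-3.5)/7 .$$
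Sets of size $L$ have the empty pattern, and sets of size $L+k+1$ have the full pattern. Every other member of $\mathcal F$ has $1\le h(X)\le k-1$ and pattern $I_{h(X)}(y(X))$, which is neither empty nor full. So all pairs involving one of the two outer layers are separated.

For any other pair $X\subset Y$ in $\mathcal F$, we have $h(X)\le h(Y)$. Equality requires $\beta(X)\ne\beta(Y)$, and hence $y(X)\ne y(Y)$. By (4), the pair is separated. Theorem 1 gives $f(n,k)\ge|\mathcal F|$.

*Counting.* The layers $L,\dots,L+k+1$ are the $k+2$ largest, and they contain $\Sigma(n,k+1)+\binom nL$ sets. Complementation exchanges the two excluded families. Therefore
$$|\mathcal F|-\Sigma(n,k+1)=\binom nL-2p\binom n{L+1}, \tag{5}$$
where $p$ is the probability that a random set of size $L+1$ has $\beta=1$.

Let $q_j$ be the probability that this random set contains exactly $j$ of the seven atoms. Then $q_j=\binom7j/128+O(1/n)$, and for $j\ge4$,
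$$\frac{q_j}{q_{7-j}}=\prod_{i=7-j}^{j-1}\frac{L+1-i}{L+k-i}=1-\frac{2(2j-7)(k-1)}n+O(n^{-2}).$$
As $\sum_{j=4}^7\binom7j(2j-7)=35+63+35+7=140$, we obtain
$$2p=1+\sum_{j=4}^7(q_j-q_{7-j})=1-\frac{35(k-1)}{16n}+O(n^{-2}).$$
On the other hand,
$$\binom nL\Big/\binom n{L+1}=\frac{n-k+1}{n+k+1}=1-\frac{2k}n+O(n^{-2}).$$
So (5) equals $\binom n{L+1}\big(\frac{3k-35}{16n}+O(n^{-2})\big)$, which is positive for large $n$. ∎

## 6 Relating Free Choice with Hypercube Slicing

Identify the subsets of $At$ with the points of $\{0,1\}^n$. A hyperplane *slices* an edge if the two ends lie strictly on opposite sides of it. Let $S(n)$ be the least number of hyperplanes that together slice every edge. The study of $S(n)$ goes back to O'Neil (1971), and it is conjectured that $S(n)=\Omega(n)$ (see Sauermann and Xu 2025). We use the result of Xie (2026) that $S(n)\ge n^{1-o(1)}$.

### 6.1 Reductions in Both Directions

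Slicing says nothing directly about sets that differ in more than one atom. To deal with them, we arrange that every small difference is seen as a single atom in some block. This is the unique-neighbor argument from the theory of low-density codes (Gallager 1962; Sipser and Spielman 1996). We prove the version we need.

**Lemma 3.** Let $b\ge1$ and $q\ge16b^2$ be integers, and let $n=bq$. There are four partitions of $At$ into $q$ blocks of size $b$ such that every nonempty $J\subseteq At$ with $|J|<b$ meets some block in exactly one atom.

*Proof.* Choose the four partitions independently and uniformly. Sets of size one cause no difficulty, so fix $J$ of size $j$ with $2\le j<b$, and put $h=\lfloor j/2\rfloor$.

If no block of a given partition meets $J$ exactly once, then $J$ lies in the union of some $h$ blocks. This has probability at most
$$\binom qh\Big(\frac hq\Big)^j\le e^h\Big(\frac hq\Big)^{j-h}\le\Big(\frac{ej}{2q}\Big)^{j/2}.$$
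Hence the probability that some set of size $j$ fails in all four partitions is at most
$$\Big(\frac{en}j\Big)^j\Big(\frac{ej}{2q}\Big)^{2j}=\Big(\frac{e^3bj}{4q}\Big)^j\le\Big(\frac{e^3}{64}\Big)^j<3^{-j}.$$
The sum over $j\ge2$ is less than $1$. ∎

**Theorem 6.**
(i) For every $n$, $S(n)\le\kappa_n$. In particular, $\kappa_n\ge n^{1-o(1)}$.
(ii) For all integers $b\ge1$ and $q\ge16b^2$, $\kappa_{bq}\le9q\,S(b)$.
(iii) $\kappa_n=\Omega(n)$ iff $S(n)=\Omega(n)$.

*Proof.* (i) Take halfspaces that separate $2^{At}$. Lower each threshold slightly, so that the halfspace is unchanged and no point of the cube lies on its boundary. Every edge is separated, so the bounding hyperplanes slice every edge.

(ii) Take the partitions of Lemma 3. For each of the $4q$ blocks, choose $S(b)$ hyperplanes that involve only the atoms of the block and slice its cube. Include both closed sides of each hyperplane. Add the halfspaces $|X|\ge ib$ for $1\le i\le q$. This makes at most $8qS(b)+q\le9qS(b)$ halfspaces.

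Let $X\subset Y$. If $|Y\setminus X|\ge b$, then $|X|<ib\le|Y|$ for some $i$, and the pair is separated. Otherwise, some block meets $Y\setminus X$ in exactly one atom. The restrictions of $X$ and $Y$ to that block form an edge, which one of the hyperplanes slices. One side of this hyperplane contains $Y$ but not $X$.

(iii) One direction follows from (i). If $\kappa_n\ge cn$ for all large $n$, then (ii) with $q$ large gives $S(b)\ge cb/9$ for every $b$. ∎

### 6.2 The Cost of Other Families

By Proposition 1, no family costs more than free choice. We show that almost every family costs nearly as much, and that a high cost does not require long chains.

**Theorem 7.** The following hold for all sufficiently large $n$.
(i) All but a fraction $(81/128)^{n^3}$ of the families $\mathcal F$ satisfy $\kappa(\mathcal F)\ge\kappa_n-\lceil\log_2(4n^3)\rceil$.
(ii) Some family $\mathcal F$ with no chain of three sets satisfies $\kappa(\mathcal F)\ge\kappa_{\lfloor n/3\rfloor}$.

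In both cases, $\kappa(\mathcal F)\ge n^{1-o(1)}$.

*Proof.* Fix $A\subseteq At$ of size $m\ge1$, and consider a list of $\kappa_m-1$ halfspaces. For each $Z\subseteq At\setminus A$, they induce halfspaces on the subsets of $A$. So they fail to separate some pair
$$X\cup Z\subset Y\cup Z\qquad\text{with } X\subset Y\subseteq A .$$
By (F4) and Proposition 1, there are at most $2^{n^3}$ such lists.

(i) Let $t=\lceil\log_2(4n^3)\rceil$ and $m=n-t$. A given list leaves $2^t$ disjoint pairs unseparated. A uniformly random family contains both members of each pair with probability $1/4$, independently. Thus the probability that some list separates the family is at most
$$2^{n^3}(3/4)^{4n^3}=(81/128)^{n^3}.$$
Outside this event, $\kappa(\mathcal F)\ge\kappa_{n-t}\ge\kappa_n-t$, by Proposition 1.

(ii) Let $m=\lfloor n/3\rfloor$, and let $Z$ range over a largest layer of the subsets of $At\setminus A$. There are at least $4^m/(n+1)$ such sets. For each $Z$, choose independently and uniformly one of the fewer than $3^m$ pairs $X\subset Y\subseteq A$, and put $X\cup Z$ and $Y\cup Z$ in $\mathcal F$.

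Members obtained from different sets $Z$ are incomparable, so $\mathcal F$ has no chain of three sets. The probability that some list separates $\mathcal F$ is at most
$$2^{n^3}\exp\!\big(-(4/3)^m/(n+1)\big),$$
which is less than $1$ for large $n$.

The final claim follows from Theorem 6(i). ∎

### 6.3 Comparison to Results on Slicing

We do not improve the known bounds on $S(n)$ itself. Every lower bound on it carries over to free choice by Theorem 6(i). This includes the bound $\Omega(n/\log n)$ of Wang and Zhang, reported in arXiv:2612.37914. Sauermann and Xu (2025) prove a linear lower bound when the coefficients are integers of bounded absolute value. Among halfspaces of that kind, Theorem 4 is therefore optimal up to a constant factor.

Slicing needs $n$ hyperplanes when all coefficients are nonnegative (Ahlswede and Zhang 1990). The last claim of Theorem 2 is the counterpart of this fact.

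That fewer than $n$ hyperplanes can suffice in general was discovered by Paterson (see O'Neil 1971), who showed $S(6)\le5$. Soiffer et al. (2026) showed $S(10)\le8$. These arrangements give equal coefficients to a block of coordinates, as we do with the set $A$ in Theorem 4. Their ratios are smaller than $8/9$, but they are only required to slice edges, in either direction, so they do not imply Theorem 4.

Theorem 5 is similar in spirit to Chapman's (2018) refutation of the exact Gotsman–Linial conjecture, in which a construction based on the middle layers is also beaten by a small margin.

## 7 Conclusion

We have measured how far a basic program is from being strongly satisfiable by the number $k$ of its distinct critical constraints. Without hidden atoms, these programs represent exactly the families separated by $k$ halfspaces. They have at most $(k+1)\binom n{\lfloor n/2\rfloor}$ stable models, which is asymptotically best possible for $k=o(\sqrt n)$. The middle layers are exactly optimal for convex critical constraints, but not in general. Free choice costs between $n^{1-o(1)}$ and $\lceil8n/9\rceil$ critical constraints.

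Two questions remain. When $k$ is of order $\sqrt n$, our bounds on $f(n,k)$ differ by a factor of up to $1.27$, and we do not know whether the middle layers are asymptotically optimal there. We also do not know whether $\kappa_n$ is linear in $n$. By Theorem 6, this is equivalent to the hypercube slicing conjecture.

## References

Ahlswede, R. and Zhang, Z. 1990. An identity in combinatorial extremal theory. *Advances in Mathematics* 80, 137–151.

Chapman, B. 2018. The Gotsman–Linial conjecture is false. In *Proc. SODA*.

Cholewiński, P. and Truszczyński, M. 1999. Extremal problems in logic programming and stable model computation. *Journal of Logic Programming* 38, 219–242.

de Bruijn, N. G., van Ebbenhorst Tengbergen, C., and Kruyswijk, D. 1951. On the set of divisors of a number. *Nieuw Archief voor Wiskunde* 23, 191–193.

Eiter, T., Fink, M., Pührer, J., Tompits, H., and Woltran, S. 2013. Model-based recasting in answer-set programming. *Journal of Applied Non-Classical Logics* 23, 75–104.

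Erdős, P. 1945. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51, 898–902.

Ferraris, P. and Lifschitz, V. 2005. Weight constraints as nested expressions. *Theory and Practice of Logic Programming* 5, 45–74.

Gallager, R. G. 1962. Low-density parity-check codes. *IRE Transactions on Information Theory* 8, 21–28.

Liu, G. and You, J.-H. 2011. Relating weight constraint and aggregate programs: Semantics and representation. arXiv:1105.3414.

Marek, V. W., Treur, J., and Truszczyński, M. 1997. Representation theory for default logic. *Annals of Mathematics and Artificial Intelligence* 21, 343–358.

Muroga, S. 1971. *Threshold Logic and Its Applications*. Wiley.

O'Neil, P. E. 1971. Hyperplane cuts of an $n$-cube. *Discrete Mathematics* 1, 193–195.

Sauermann, L. and Xu, Z. 2025. Nondegenerate hyperplane covers of the hypercube. arXiv:2507.00773.

Simons, P., Niemelä, I., and Soininen, T. 2002. Extending and implementing the stable model semantics. *Artificial Intelligence* 138, 181–234.

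Sipser, M. and Spielman, D. A. 1996. Expander codes. *IEEE Transactions on Information Theory* 42, 1710–1722.

*Slicing Boolean edges by random hyperplanes and random degree-two hypersurfaces.* 2026. arXiv:2612.37914, Section 1.1.

Soiffer, D., Itty, N., Rosin, C. D., Bruell, B., DiCicco, M., Sárközy, G. N., Offstein, R., and Reichman, D. 2026. Improved upper bounds for slicing the hypercube. arXiv:2602.16807.

Son, T. C., Pontelli, E., and Tu, P. H. 2007. Answer sets for logic programs with arbitrary abstract constraint atoms. *Journal of Artificial Intelligence Research* 29, 353–389.

Xie. 2026. Slicing the hypercube requires $n^{1-o(1)}$ hyperplanes. arXiv:2612.14138.
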